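# One Step at a Time: A Short Proof of the Corrected Gradient-Time Dynamics of Neural Actor–Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiwari, Kotwal and Konidaris (2026) describe one gradient step of a wide, linearized actor–critic algorithm by a closed system of five variables. Their argument expands the state in an infinite Itô–Taylor series and runs a leave-one-out induction over gradient steps. We show that their theorem is false as printed: a linear environment violates both its state equation and its Gaussian law. We then give a short proof of a corrected theorem under the same hypotheses. The five variables do form a closed system, and all five increments are identified to order $1/n$ in the width $n$. The proof uses one uniform estimate for the tangent kernel, Gronwall's inequality, and the fact that an analytic function is determined by its values along a diffusion path. We also recover a Gaussian law, with the Berry–Esseen rate, when the trajectories are prescribed in advance.

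## 1 Introduction

An agent trained by reinforcement learning (RL) generates its own data. Each gradient step changes the policy, and therefore the states on which the next step is computed. In supervised learning, wide networks can be analyzed by applying limit theorems to their hidden units at fixed inputs (Jacot et al., 2018; Lee et al., 2019). In RL the inputs depend on those same units.

Tiwari, Kotwal and Konidaris (2026), henceforth TKK, study this dependence in continuous time. Their main result, Theorem 6.1, tracks the state, the action and its spatial derivative, and the value estimate and its time derivative. It makes three claims:

1. The change in the state obeys an explicit equation.
2. The other four changes are conditionally Gaussian.
3. The system is closed.

The proof writes the state as an infinite series, isolates the influence of each hidden unit across gradient steps, and applies martingale limit theorems.

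The first two claims fail as printed (Section 5), so we cannot prove the statement verbatim. We keep its model, hypotheses and conditioning, and determine the five increments correctly. Our simplification is to estimate the kernel *uniformly in its arguments*. A uniform bound holds at random states however they depend on the weights. This removes the series, the leave-one-out induction and the martingale limit theorems. We use none of the lemmas of TKK.

## 2 Continuous-Time Reinforcement Learning

As in the theorem of TKK, states and actions are scalar. We adopt their standing assumptions: the coefficients $g,h,\sigma$ and the reward $r$ are smooth and Lipschitz, and $\tilde\sigma=\sqrt{h^2+\sigma^2}$ is nonzero almost everywhere. Fix a horizon $T$, a discount rate $\beta$ and a starting state $s_0$. An episode under a policy $\pi$ solves

$$ds_t=b(s_t)\,dt+\tilde\sigma(s_t)\,dw_t,\qquad b=g+h\pi,\qquad 0\le t\le T. \tag{1}$$

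The function $\tilde\sigma$ is smooth when $h$ and $\sigma$ have no common zero. Otherwise we read $\tilde\sigma$ as the smooth row vector $(h,\sigma)$ and $w$ as a planar Wiener process. By Lévy's characterization, this does not change the law of an episode. Every argument below covers both cases.

## 3 Actor–Critic with Linearized Two-Layer Networks

Let $\varphi=\tanh$. Draw $W_\kappa\sim\mathcal N(0,1)$, $U_\kappa\sim\mathcal N(0,I_2)$ and $B_\kappa,C_\kappa\sim\mathrm{Unif}(-1,1)$ independently for $\kappa\le n$. Write $\mathbf z=(z,t)$. At gradient time $\tau\in\{0,\eta,2\eta,\dots\}$, the actor and critic are

$$\begin{aligned}
\pi^\tau(z)&=\frac1{\sqrt n}\sum_\kappa C_\kappa\big[\varphi(W_\kappa z)+\varphi'(W_\kappa z)\,z\,(W^\tau_\kappa-W_\kappa)\big],\\
V^\tau(\mathbf z)&=\frac1{\sqrt n}\sum_\kappa B_\kappa\big[\varphi(U_\kappa\cdot\mathbf z)+\varphi'(U_\kappa\cdot\mathbf z)\,\mathbf z\cdot(U^\tau_\kappa-U_\kappa)\big],
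\end{aligned}\tag{2}$$

with $W^0_\kappa=W_\kappa$ and $U^0_\kappa=U_\kappa$. Both functions are real analytic, and $\pi^\tau$ is almost surely bounded. For fixed weights, (1) therefore has a unique strong solution with finite moments. Each episode uses a fresh Wiener process.

Fix $\tau$ and drop it from the notation. A superscript $+$ denotes gradient time $\tau+\eta$. The five variables are the paths

$$s_t,\qquad a_t=\pi(s_t),\qquad a'_t=\partial_z\pi(s_t),\qquad v_t=V(s_t,t),\qquad v'_t=\partial_tV(s_t,t).$$

With $q_l=v'_l+r(s_l)-\beta v_l$ and $\eta=O(1/\sqrt n)$, the updates are

$$\begin{aligned}
W^{\tau+\eta}&=W^\tau+\eta\int_0^Te^{-\beta l}\,\nabla_{W^\tau}\pi(s_l)\,q_l\,dl,\\
U^{\tau+\eta}&=U^\tau+\eta\int_0^Te^{-\beta l}\,\nabla_{U^\tau}V(s_l,l)\,q_l\,dl .
\end{aligned}\tag{3}$$

The limiting tangent kernels are expectations over a single hidden unit:

$$\begin{aligned}
K^\pi(z,y)&=zy\;\mathbb E[C^2\varphi'(Wz)\varphi'(Wy)],\\
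K^V(\mathbf z,\mathbf y)&=(\mathbf z\cdot\mathbf y)\;\mathbb E[B^2\varphi'(U\cdot\mathbf z)\varphi'(U\cdot\mathbf y)].
\end{aligned}\tag{4}$$

They define two functions that depend only on the five paths:

$$\dot\pi(z)=\int_0^Te^{-\beta l}K^\pi(z,s_l)\,q_l\,dl,\qquad
\dot V(\mathbf z)=\int_0^Te^{-\beta l}K^V(\mathbf z,(s_l,l))\,q_l\,dl. \tag{5}$$

We write $F=(\pi,V)$ and $\dot F=(\dot\pi,\dot V)$, and regard all components as functions of $(z,t)$.

## 4 Main Result: The Five Variables after a Gradient Step

Let $w'$ be the Wiener process that drives the next episode $s^+$. Let $x$ be the episode that the *current* policy would produce from this noise, and let $Y>0$ be its first variation:

$$\begin{aligned}
dx_t&=b(x_t)\,dt+\tilde\sigma(x_t)\,dw'_t, & x_0&=s_0,\\
dY_t&=b'(x_t)Y_t\,dt+Y_t\,\tilde\sigma'(x_t)\,dw'_t, & Y_0&=1.
\end{aligned}$$

Let $\bar s_t$ be the mean of the solution of (1) with $\pi$ held fixed. Define

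$$Z_{t,l}=Y_t\int_0^tY_u^{-1}h(x_u)K^\pi(x_u,s_l)\,du,\qquad
\mathbb Z_t=\int_0^Te^{-\beta l}Z_{t,l}\,q_l\,dl,$$

$$M_t=s_t-\bar s_t,\qquad G_t=x_t-\bar s_t .$$

TKK do not specify how their error constants depend on the conditioning data, so we make this explicit. For $R>0$ let $D=[-R-1,R+1]\times[0,T]$. Let $\|\cdot\|$ be the $C^2(D)$ norm, meaning the largest absolute value of a derivative of order at most two. Put

$$\Omega_{R,L}=\Big\{\sup_t|s_t|\le R,\ \ \sup_t|x_t|\le R,\ \ \|F\|\le L\Big\}.$$

A remainder $\rho_t$ is called $O(1/n)$ if, for all $R$ and $L$, there is a constant $c$ *independent of $n$ and $\tau$* such that

$$\Pr\Big(\Omega_{R,L}\cap\big\{\sup_t|\rho_t|>\lambda/n\big\}\Big)\le c\,(\lambda^{-2}+n^{-1})\qquad\text{for all }\lambda>0. \tag{6}$$

The symbols $O_P$ and $o_P$ have their usual meanings as $n\to\infty$.

**Theorem 4.1.** *Let $f$ be any of $\pi,\partial_z\pi,V,\partial_tV$, and let $\dot f$ be the corresponding one of $\dot\pi,\partial_z\dot\pi,\dot V,\partial_t\dot V$. Thus $\Delta f_t=f^+(s^+_t,t)-f(s_t,t)$ is $\Delta a_t$, $\Delta a'_t$, $\Delta v_t$ or $\Delta v'_t$. The following hold at every gradient time.*

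**(a) State.** *The change $\Delta s_t=s_t^+-s_t$ satisfies*

$$\Delta s_t=\eta\,\mathbb Z_t-M_t+G_t+O(1/n).$$

**(b) Action and value.** *With $\Gamma^f_t=\int_0^1\partial_z(f+\eta\dot f)(s_t+u\Delta s_t,t)\,du$,*

$$\Delta f_t=\eta\,\dot f(s_t,t)+\Gamma^f_t\,\Delta s_t+O(1/n).$$

**(c) Closure.** *The next five paths are*

$$s^+_t=x_t+\eta\mathbb Z_t+O(1/n),\qquad
f^+(s_t^+,t)=(f+\eta\dot f)(x_t+\eta\mathbb Z_t,t)+O(1/n). \tag{7}$$

*The leading terms in (7) are functions of the current five paths, the step size $\eta$ and the independent noise $w'$. These functions do not involve the weights, $n$ or $\tau$. Likewise, $\Gamma_t^f$ is determined by the five paths, $\eta$ and $\Delta s_t$.*

The proof is in Appendices A–E. Two complements, which that proof does not need, are established in Appendices F and G. The first gives a valid form of the Gaussian claim.

**Proposition 4.2.** *Suppose that all episodes are replaced by prescribed continuous paths in $[-R,R]$, and that $\tau\le\bar\tau$ for a fixed $\bar\tau<\infty$. Then (b) still holds, and for each $f$ and $t$,*

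$$\Gamma^f_t=\mu+\frac1{\sqrt n}\sum_\kappa\xi_\kappa+O_P(n^{-1/2}).$$

*Here $\mu$ is deterministic and the $\xi_\kappa$ are centered and i.i.d. If $\nu^2=\mathbb E\xi_1^2>0$, the normalized sum is within Kolmogorov distance $c\,\nu^{-3}n^{-1/2}$ of $\mathcal N(0,\nu^2)$, where $c=c(R,\bar\tau)$.*

The second shows that the events $\Omega_{R,L}$ remain likely for a number of steps of order $1/\eta$.

**Proposition 4.3.** *For every $\alpha>0$ there are $\bar\tau>0$, $R$ and $L$ such that $\Pr(\Omega_{R,L})\ge1-\alpha$ for all $n$ and all $\tau\le\bar\tau$. In particular, after $o(\sqrt n)$ steps the remainders in Theorem 4.1 are $O_P(1/n)$, with no restriction to an event.*

### 4.1 Proof Sketch and Interpretation

The networks are linear in the trained weights. One step therefore adds exactly $\eta$ times (5), with empirical kernels in place of (4). The empirical kernels are uniformly within order $n^{-1/2}$ of their limits, so $F^+=F+\eta\dot F$ up to order $1/n$. Evaluating this at $s_t^+$ gives (b).

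The paths $s^+$ and $x$ share their noise, and their drift functions differ by about $\eta h\dot\pi$. Linearizing their difference gives (a). Finally, the analytic functions $\pi$ and $V$ can be recovered from their values along one nonconstant episode. This gives (c).

The table lists the differences from the printed theorem.

| Term | TKK, Theorem 6.1 | Theorem 4.1 |
|---|---|---|
| Kernel terms in $\Delta a,\Delta v$ | $\eta\dot\pi$, $\eta\dot V$ | unchanged |
| Kernel terms in $\Delta a',\Delta v'$ | omit a product-rule term; one $\varphi'$ in $\Delta v'$ appears as $\varphi''$ | $\eta\,\partial_z\dot\pi$, $\eta\,\partial_t\dot V$ |
| Coefficient of $\Delta s$ | centered Gaussian | the slope $\Gamma^f$ |
| Coefficients of $Y$ | $a+a'$ and $\sigma'$, along $s$ | $g'+h'\pi+h\pi'$ and $\tilde\sigma'$, along $x$ |
| Forcing in $Z$ | along $s$; kernel lacks the factor $zy$ | $h(x_u)K^\pi(x_u,s_l)$ |
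| Integral in $\mathbb Z$ | over $[0,t]$, undiscounted | over $[0,T]$, discounted |
| Action driving $x$ | the recorded $a_t$ | the feedback $\pi(x_t)$ |
| $M$ and $G$ | martingale parts | deviations from the mean |
| Error in (b) | $O(1/\sqrt n)$ | $O(1/n)$ |

In their proof, TKK describe $M$ both as a martingale part and as a deviation from the mean. The two differ when the drift is random.

## 5 A Counterexample to the Printed Statement

Take $g(z)=-\theta z$ with $\theta>0$, together with $h=1$, $\sigma=0$, $s_0=0$ and $\tau=0$. The reward is arbitrary, and $t\in(0,T]$ is fixed.

In this environment the martingale parts are $w_t$ and $w'_t$. The printed version of $\mathbb Z_t$ is bounded on each $\Omega_{R,L}$. The state equation of TKK thus says that $\Delta s_t=w'_t-w_t+o_P(1)$, which has the limit law $\mathcal N(0,2t)$.

Their theorem also says that $\Delta a_t$ is conditionally Gaussian, up to a vanishing error, with mean $\eta\dot\pi(s_t)$ and variance $(\Delta s_t)^2\gamma(s_t)$, where

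$$\gamma(z)=\mathbb E\big[C^2W^2\varphi''(Wz)^2(1-Wz)^2\big].$$

The conditioning is on the five paths and, as in their supporting lemma for the action, on $\Delta s_t$.

**Proposition 5.1.** *For every sufficiently large fixed $\theta$, the following hold as $n\to\infty$.*

1. *The law of $\Delta s_t$ does not converge to any Gaussian law of variance at least $t$.*
2. *The standardized increment $\big(\Delta a_t-\eta\dot\pi(s_t)\big)\big/\big(|\Delta s_t|\sqrt{\gamma(s_t)}\big)$ does not converge in law to $\mathcal N(0,1)$.*
3. *Let $\tilde\gamma$ be any measurable function that is positive almost everywhere. Given the five paths and $\Delta s_t$, the law of $\Delta a_t$ is at Kolmogorov distance at least $\frac12-o_P(1)$ from every Gaussian law of variance $(\Delta s_t)^2\tilde\gamma(s_t)$.*

The proof is in Appendix H. Part 1 refutes the printed state equation, even as an identity in law. Part 2 shows that weaker conditioning does not rescue the printed variance. Part 3 shows that, under the stated conditioning, changing the formula for $\gamma$ does not help either.

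## 6 Related Work

The model, the choice of five variables, the closure claim and the variation-of-constants form of the state equation are due to TKK. We know of no other treatment of their theorem.

The kernel form of a gradient step comes from Jacot et al. (2018) and Lee et al. (2019). Lam et al. (2024) derive a wide-network limit for online actor–critic. Cohen et al. (2025) prove convergence in a Sobolev-type space for an actor–critic solver of Hamilton–Jacobi–Bellman equations, trained against a fixed measure instead of sampled episodes. Using a Sobolev inequality to make a law of large numbers uniform is a standard device.

Appendix C is the classical argument for differentiating a diffusion with respect to a parameter (Kunita, 1990). Gobet and Munos (2005) and Munos (2006) apply such sensitivities to control and to policy gradients. Appendix D is an elementary case of the principle that a function vanishing along a sufficiently rough path has vanishing spatial derivatives there. See Friz and Shekhar (2012), who also iterate this principle.

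## 7 Discussion

The five variables form a closed system because one nonconstant episode determines both networks. For the same reason, conditioning on that episode leaves no Gaussian randomness in their slopes. Gaussian slopes do appear when the trajectories are chosen without reference to the weights.

There are two limitations. First, closure relies on analytic continuation, so it does not supply a stable numerical reconstruction. A simulation should carry the functions $\pi$ and $V$ themselves. Second, although Theorem 4.1 holds at every gradient time, its constants depend on the current size of the networks and trajectories. We do not claim that these stay bounded beyond the range of Proposition 4.3.

## A A Uniform Law of Large Numbers

Throughout the appendices, $c$ may change from line to line. It may depend on the model and on $R$ and $L$, but not on $n$ or $\tau$.

**Lemma A.1.** *Let $\xi_\kappa$ be i.i.d. centered smooth random functions on a compact box $Q\subset\mathbb R^d$. Then*

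$$\mathbb E\Big\|\frac1{\sqrt n}\sum_\kappa\xi_\kappa\Big\|_{C^2(Q)}^2\le c_Q\,\mathbb E\|\xi_1\|^2_{C^{2+d}(Q)},$$

*where $c_Q$ depends only on the side lengths of $Q$.*

*Proof.* We may assume that the right side is finite, so that the derivatives of $\xi_1$ up to order $2+d$ are centered. On an interval $I$, the fundamental theorem of calculus gives $\sup_I u^2\le c_I\int_I(u^2+u'^2)$. Applying this in each coordinate yields

$$\|u\|^2_{C^2(Q)}\le c\sum_{|j|\le2+d}\int_Q|\partial^ju|^2 .$$

For $u=n^{-1/2}\sum_\kappa\xi_\kappa$, independence gives $\mathbb E|\partial^ju|^2=\mathbb E|\partial^j\xi_1|^2$ at every point. ∎

Let $K_n^\pi$ and $K_n^V$ be the kernels (4) with the expectation replaced by the average over the $n$ hidden units. Put

$$\varepsilon=\|K_n^\pi-K^\pi\|_{C^2(D\times D)}+\|K_n^V-K^V\|_{C^2(D\times D)} .$$

Every derivative of $\tanh$ is bounded. On a compact box, each derivative of a summand is therefore bounded by a polynomial in $|W_\kappa|$ and $|U_\kappa|$. Applying Lemma A.1 to the centered kernel summands, and to the initial networks, gives

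$$\mathbb E\,\varepsilon^2\le c/n,\qquad \mathbb E\|F^0\|^2\le c. \tag{8}$$

## B Change in the Networks over a Gradient Step

**Lemma B.1.** *If $\sup_t|s_t|\le R$, then*

$$\|\dot F\|\le c\,(1+\|F\|),\qquad \|F^+-F-\eta\dot F\|\le c\,\eta\,\varepsilon\,(1+\|F\|).$$

*Proof.* Substituting (3) into (2) gives the exact identities

$$\begin{aligned}
\pi^+-\pi&=\eta\int_0^Te^{-\beta l}K_n^\pi(\cdot,s_l)\,q_l\,dl,\\
V^+-V&=\eta\int_0^Te^{-\beta l}K_n^V(\cdot,(s_l,l))\,q_l\,dl.
\end{aligned}\tag{9}$$

Compare these with (5), and use $|q_l|\le c(1+\|F\|)$. ∎

The lemma is deterministic. It requires no independence between the states and the weights.

## C Change in the State over a Gradient Step

Let $\mathcal F$ be generated by the initialization and the noise of all episodes up to the current one. Then $s$, $F$, $F^+$, $\dot F$ and $\varepsilon$ are $\mathcal F$-measurable, while $w'$ is independent of $\mathcal F$. Put

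$$\delta=s^+-x,\qquad e=\delta-\eta\mathbb Z .$$

Let $\zeta$ be the first time at which $|x|$ or $|s^+|$ reaches $R+1$, or $T$ if there is no such time.

**Lemma C.1.** *On the $\mathcal F$-measurable event $\{\sup_t|s_t|\le R,\ \|F\|\le L,\ \varepsilon\le1\}$,*

$$\mathbb E\Big[\sup_{t\le\zeta}\delta_t^4\,\Big|\,\mathcal F\Big]\le c\eta^4,\qquad
\mathbb E\Big[\sup_{t\le\zeta}e_t^2\,\Big|\,\mathcal F\Big]\le c(\eta^4+\eta^2\varepsilon^2).$$

*Proof.* All expectations in this proof are conditional on $\mathcal F$. Suppose that an Itô process $X$ starts at zero, and that its drift and diffusion coefficients are bounded in norm by $c|X_t|+\psi_t$ up to time $\zeta$. Then

$$\mathbb E\sup_{t\le\zeta}|X_t|^p\le c\,\mathbb E\sup_{t\le\zeta}\psi_t^p\qquad(p=2,4). \tag{10}$$

To see this, let $k(t)=\mathbb E\sup_{u\le t\wedge\zeta}|X_u|^p$. The Burkholder–Davis–Gundy inequality bounds $\mathbb E\sup|N|^p$ by $c\,\mathbb E\langle N\rangle^{p/2}$ for the martingale part $N$. With Hölder's inequality it gives

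$$k(t)\le c\int_0^tk(u)\,du+c\,\mathbb E\sup_{u\le\zeta}\psi_u^p .$$

Gronwall's inequality now gives (10). To ensure that $k$ is finite, first stop $|X|$ at a high level and then let the level increase.

The drift of $\delta$ is

$$b(s^+)-b(x)+[h(\pi^+-\pi)](s^+),$$

and its diffusion coefficient is $\tilde\sigma(s^+)-\tilde\sigma(x)$. On the given event, $b$, $h$ and $\tilde\sigma$ have bounded $C^2(D)$ norms, and Lemma B.1 gives $\|\pi^+-\pi\|\le c\eta$. Thus (10) applies with $\psi=c\eta$ and $p=4$, proving the first bound.

By Fubini's theorem, $\mathbb Z_t=Y_t\int_0^tY_u^{-1}(h\dot\pi)(x_u)\,du$. The product rule gives

$$d\mathbb Z=\big[b'(x)\mathbb Z+(h\dot\pi)(x)\big]dt+\mathbb Z\,\tilde\sigma'(x)\,dw'.$$

The drift of $e$ is therefore

$$\begin{aligned}
b'(x)e&+\big[b(s^+)-b(x)-b'(x)\delta\big]\\
&+\eta\big[(h\dot\pi)(s^+)-(h\dot\pi)(x)\big]+\big[h(\pi^+-\pi-\eta\dot\pi)\big](s^+),
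\end{aligned}$$

and its diffusion coefficient is

$$\tilde\sigma'(x)e+\big[\tilde\sigma(s^+)-\tilde\sigma(x)-\tilde\sigma'(x)\delta\big].$$

By Taylor's theorem and Lemma B.1, (10) applies with $\psi=c(\delta^2+\eta|\delta|+\eta\varepsilon)$ and $p=2$. The first bound then gives the second. ∎

## D The Five Paths Are Sufficient Statistics

**Lemma D.1.** *Suppose that $g$, $h$ and $\sigma$ do not all vanish at $s_0$. Then $(\pi,V)$ is almost surely a Borel function of the paths $(s,a,v)$. This function is the same for all $n$ and $\tau$.*

*Proof.* Call a continuous path *irregular* if there is an open time interval $I$ such that the path is Lipschitz on no subinterval of $I$.

We first show that $s$ is almost surely irregular. A constant solution has zero quadratic variation, which forces $h(s_0)=\sigma(s_0)=0$ and then $g(s_0)=0$. So the range of $s$ is almost surely a nondegenerate interval, and it contains a point where $\tilde\sigma\ne0$. By continuity, $\tilde\sigma(s_t)\neq0$ throughout some open time interval $I$. The quadratic variation of $s$ is positive on every rational subinterval of $I$, so $s$ is Lipschitz on none of them.

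Next, let $H$ be real analytic on $\mathbb R^2$, with $H(s_t,t)=0$ for all $t\in I$. If $\partial_zH(s_t,t)\ne0$ for some $t\in I$, the implicit function theorem makes $s$ continuously differentiable near $t$, a contradiction. Hence $\partial_zH$ also vanishes along the path on $I$. By induction, so does every $\partial_z^jH$. Analyticity gives $H=0$ on $\mathbb R\times I$, and then on $\mathbb R^2$.

The continuous map $(s,H)\mapsto\big(s,(H(s_t,t))_t\big)$ is therefore injective on pairs consisting of an irregular path and an analytic function. Taking $H=\pi$ and $H=V$ shows that $(s,a,v)$ determines both networks.

It remains to check measurability. These pairs form a Borel subset of $C[0,T]\times C^\infty(\mathbb R^2)$. Indeed, irregularity can be tested on rational intervals, and analyticity by bounds $|\partial^jH|\le A^{|j|+1}j!$ on integer boxes. The Lusin–Souslin theorem states that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, §15.A). It applies to the map above. ∎

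## E Main Result: Assembling the Proof

*Proof of Theorem 4.1.* Let

$$\Omega'=\Omega_{R,L}\cap\{\varepsilon\le1\}\cap\Big\{\sup_{t\le\zeta}(|\delta_t|+|e_t|)<1\Big\}.$$

By (8), Lemma C.1 and Markov's inequality, $\Pr(\Omega_{R,L}\setminus\Omega')\le c/n$. On $\Omega'$ we have $\zeta=T$. Moreover, both $s^+=x+\delta$ and $x+\eta\mathbb Z=x+\delta-e$ stay in $[-R-1,R+1]$.

Put $S=\sup_t|e_t|+\eta\varepsilon$. The same two estimates give

$$\mathbb E[\mathbf 1_{\Omega'}S^2]\le c(\eta^4+\eta^2/n)\le c/n^2 .$$

By Chebyshev's inequality, any remainder bounded by $cS$ on $\Omega'$ satisfies (6).

**(a)** Since $G-M=x-s$, the remainder is exactly $e_t$.

**(b)** By the fundamental theorem of calculus,

$$\eta\dot f(s_t,t)+\Gamma_t^f\Delta s_t=(f+\eta\dot f)(s^+_t,t)-f(s_t,t).$$

The remainder is therefore $(f^+-f-\eta\dot f)(s_t^+,t)$. Lemma B.1 bounds it by $c\eta\varepsilon$ on $\Omega'$.

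**(c)** The first equation of (7) restates (a). On $\Omega'$, the function $f+\eta\dot f$ has Lipschitz constant at most $c$ on $D$. Replacing $s_t^+$ by $x_t+\eta\mathbb Z_t$ in the last display thus costs at most $c|e_t|$, which gives the second equation.

The leading terms of (7) are built from $\pi$, $V$, the five paths, $\eta$ and $w'$. The slope $\Gamma^f_t$ is built from $\pi$, $V$, the five paths, $\eta$ and $\Delta s_t$. Lemma D.1 eliminates $\pi$ and $V$ from both lists.

In the case excluded by that lemma, $s=x=s^+\equiv s_0$ and $\mathbb Z=0$. The leading terms are then $s_0$ and $(f+\eta\dot f)(s_0,t)$, which are read directly from the five paths. The slope multiplies $\Delta s_t\equiv0$, so in this degenerate case we take it to be zero by convention. ∎

## F Gaussian Slopes for Prescribed Trajectories

*Proof of Proposition 4.2.* Constants here may also depend on $\bar\tau$. The proof of (b) needs only (8), Lemma B.1 and a bound on $s^+$, so it applies to prescribed paths.

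With the paths fixed, $q$ is affine in $F$. Hence $\dot F^\tau=A_\tau F^\tau+d_\tau$, where the linear operator $A_\tau$ on $C^2(D)^2$ and the element $d_\tau$ are deterministic, with norms at most $c$. Define

$$\bar F^0=F^0,\qquad \bar F^{\tau+\eta}=\bar F^\tau+\eta(A_\tau\bar F^\tau+d_\tau).$$

On $\{\varepsilon\le1\}$, Lemma B.1 gives $1+\|F^\tau\|\le \exp(c\tau)(1+\|F^0\|)$, and then

$$\|F^{\tau+\eta}-\bar F^{\tau+\eta}\|\le(1+c\eta)\|F^\tau-\bar F^\tau\|+c\eta\varepsilon(1+\|F^0\|).$$

Iterating and using (8), we obtain $\|F^\tau+\eta\dot F^\tau-\bar F^\tau\|=O_P(n^{-1/2})$.

The slope $\Gamma_t^f$ is a bounded deterministic linear functional of $F^\tau+\eta\dot F^\tau$. Also, $\bar F^\tau$ is a deterministic affine image of $F^0$, with linear part of norm at most $\exp(c\tau)$. Finally, $F^0$ is $n^{-1/2}$ times a sum of centered i.i.d. functions whose norms have all moments. These three facts give the stated representation, with $\mathbb E|\xi_1|^3\le c$.

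The Berry–Esseen theorem bounds the Kolmogorov distance in question by $\mathbb E|\xi_1|^3/(\nu^3\sqrt n)$. ∎

## G Growth of the Networks and Trajectories

*Proof of Proposition 4.3.* We need three bounds on the initialization, each uniform in $n$.

*Initial networks.* The substitution $u=Wz$ gives $\mathbb E|\partial_z\pi^0(z)|^2\le c(1+|z|)^{-3}$. Since $\pi^0(0)=0$,

$$\mathbb E\sup_z|\pi^0(z)|\le\int_{\mathbb R}\mathbb E|\partial_z\pi^0(z)|\,dz\le c, \tag{11}$$

with an absolute constant. Now apply Lemma A.1 on the boxes $[i,i+1]\times[0,T]$, $i\in\mathbb Z$, and sum with weights $(1+i^2)^{-1}$. This bounds all derivatives of $F^0$ of order at most two by $O_P(1)(1+|z|)$, simultaneously in $(z,t)$.

*Kernel derivatives.* At state arguments $z$ and $y$, the derivatives of either empirical kernel of order at most two in its first argument are bounded by

$$c(1+|z|)(1+|y|)\,\frac1n\sum_\kappa(1+|W_\kappa|+|U_\kappa|)^2 .$$

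The average has bounded expectation.

*The actor kernel.* Let $P_n$ be the empirical distribution function of the $|W_\kappa|$, and let $P$ be their distribution function. We have $\varphi'(y)=\int_{|y|}^\infty|\varphi''(u)|\,du$ and $\int_0^\infty u|\varphi''(u)|\,du=1$. Hence, for $z\neq0$,

$$|K_n^\pi(z,y)|\le|y|\int_0^\infty|\varphi''(u)|\,|z|\,P_n(u/|z|)\,du\le|y|\,\sup_{u>0}\frac{P_n(u)}u .$$

For an i.i.d. sample from a continuous distribution, $\Pr(\sup P_n/P\ge\lambda)\le1/\lambda$ (Daniels, 1945). Since $P(u)\le u$, the last supremum is $O_P(1)$.

Now put

$$m_\tau=\eta\sum_{\tau'<\tau}\int_0^T(1+|s_l^{\tau'}|)\,|q_l^{\tau'}|\,dl .$$

Sum (9) over the gradient steps. The three bounds provide a variable $\Lambda=O_P(1)$, depending only on the initialization, such that for all $\tau$,

$$|\pi^\tau(z)|\le\Lambda(1+m_\tau),\qquad |\partial^jF^\tau(z,t)|\le\Lambda(1+m_\tau)(1+|z|)\quad(|j|\le2).$$

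Fix $J$. The event $\mathcal E_\tau=\{\Lambda\le J,\ m_\tau\le1\}$ is determined before episode $\tau$. On this event, the coefficients of (1) have linear growth with a constant $c_J$, and $|q_l|\le c_J(1+|s_l|)$. The argument for (10) then bounds the conditional second moments of $\sup_t|s_t|$ and $\sup_t|x_t|$ by $c_J$. Consequently,

$$\mathbb E\big[\mathbf 1_{\mathcal E_\tau}(m_{\tau+\eta}-m_\tau)\big]\le c_J\eta .$$

If $\Lambda\le J$ and $m_\tau>1$, the sum of these stopped increments before time $\tau$ exceeds one. By Markov's inequality, this has probability at most $c_J\tau$. With $L=2J(R+2)$ we conclude that

$$\Pr(\Omega_{R,L}^c)\le\Pr(\Lambda>J)+c_J\tau+c_JR^{-2}.$$

Choose $J$ first, and then $\bar\tau$ and $R$. The last assertion follows from (6), because $o(\sqrt n)$ steps correspond to $\tau\to0$. ∎

## H Proof of the Counterexample

*Proof of Proposition 5.1.* Here $\tilde\sigma=1$, so $\mathbb Z$ is bounded on each $\Omega_{R,L}$. Theorem 4.1 and Proposition 4.3 give $\Delta s_t=x_t-s_t+o_P(1)$ for each fixed $\theta$.

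**Part 1.** Variation of constants gives

$$s_t=\int_0^t\exp(-\theta(t-u))\big(\pi^0(s_u)\,du+dw_u\big).$$

By (11), $\mathbb E|s_t|=\mathbb E|x_t|\le c/\theta+(2\theta)^{-1/2}$ with $c$ absolute. Thus $s_t$ and $\Delta s_t$ tend to zero in probability when first $n\to\infty$ and then $\theta\to\infty$. In particular, for large $\theta$,

$$\limsup_n\Pr(|\Delta s_t|>\sqrt t)<1/4 .$$

A Gaussian law of variance at least $t$ gives this event probability greater than $0.3$.

**Nondegeneracy.** Fix $\theta$ and condition on $\pi^0$, with $\sup|\pi^0|\le J$. By Girsanov's theorem, the law of $(s,x)$ on $[0,t]$ has a density with respect to that of two independent Ornstein–Uhlenbeck processes. This density is a stochastic exponential with two integrands bounded by $J$, so its $L^2$ norm is at most $\exp(J^2t)$. By Cauchy–Schwarz and (11), every Borel set $A\subset\mathbb R^2$ satisfies

$$\Pr\big((s_t,x_t)\in A\big)\le c/J+\exp(J^2t)\,\mu_\theta(A)^{1/2},$$

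where $\mu_\theta$ is a nondegenerate Gaussian law that does not depend on $n$. It follows that $1/|\Delta s_t|$ and $1/\tilde\gamma(s_t)$ are $O_P(1)$.

**Part 2.** We may therefore divide Theorem 4.1(b) by $\Delta s_t$:

$$\frac{\Delta a_t-\eta\dot\pi(s_t)}{\Delta s_t}=\int_0^1\partial_z\pi^0(s_t+u\Delta s_t)\,du+o_P(1).$$

By (8), $\sup_{|z|\le1}|\partial_z^2\pi^0(z)|=O_P(1)$, and this variable does not involve $\theta$. In the double limit of Part 1, the right side thus has the same limit law as

$$\partial_z\pi^0(0)=n^{-1/2}\sum_\kappa C_\kappa W_\kappa,$$

namely $\mathcal N(0,1/3)$. On the other hand, $\gamma$ is continuous and positive away from zero, with $\gamma(0)=0$ because $\varphi''(0)=0$. So $\gamma(s_t)\to0$ in that limit, and the absolute value of the standardized increment tends to infinity in probability. For large fixed $\theta$, its limit law cannot be standard normal.

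**Part 3.** By Theorem 4.1(b) and (c), $\Delta a_t$ lies within $O_P(1/n)$ of $\eta\dot\pi(s_t)+\Gamma_t^\pi\Delta s_t$, which is a function of the conditioning data. The interval of radius $n^{-1/2}$ around this point therefore has conditional probability $1-o_P(1)$.

By nondegeneracy, every Gaussian law of variance $(\Delta s_t)^2\tilde\gamma(s_t)$ gives the same interval mass $o_P(1)$, uniformly in its mean. The masses that two laws give to an interval differ by at most twice their Kolmogorov distance, which proves the claim. ∎
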